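# Circuit Discovery Is Intractable in Almost Every Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness proofs for circuit discovery build a special network for each hard instance. They leave open whether trained networks are easier, or whether one model becomes easy after enough preprocessing. We keep the network fixed and encode the instance in the behavior to be explained. (1) We identify a parameter, the *spread* $\rho$, that forces hardness in **every** bounded-depth ReLU multi-layer perceptron in which it is polynomially large. Unless NP ⊆ P/poly, even an algorithm built for that one network cannot distinguish behaviors with a $(1-\varepsilon)$-faithful circuit of $\rho^\varepsilon$ neurons from those where no circuit of $(1-\varepsilon)\rho$ neurons beats chance by $\varepsilon$. A parallel result holds for activation patching. (2) Outside a null set of weights, every non-constant classifier has spread within one of the maximum, and exact queries are hard under reference, mean and zero ablation. (3) Gradient descent from a random start avoids this null set almost surely, on any data and for almost every step size. Our behaviors are worst-case sets of real-valued inputs. For almost all networks, a guarantee for circuit discovery must therefore rest on assumptions about the behavior.

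## 1 Introduction

Inner interpretability tries to explain a trained network by finding the few components responsible for a behavior (Wang et al., 2023; Conmy et al., 2023). Adolfi, Vilas and Wareham (2025) formalized this search as a suite of *circuit queries* on multi-layer perceptrons (MLPs) and proved most of them intractable.

**The objection from real networks.** Their reductions wire a graph or a formula into the weights, and nothing suggests that training produces such networks. They close by asking whether real networks have *benevolent* structure, such as redundancy, that makes the queries feasible. The answer decides whether their theory applies to the models people study. Practice adds a second reason for hope: one model is queried about many behaviors, so expensive preprocessing can be amortized.

**Fixing the network.** We address both hopes by changing the order of the quantifiers. The network is handed to us, and the reduction may not change any weight. It chooses only the inputs on which the network is to be explained.

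### 1.1 Contributions

- We formalize benevolent structure through solvers tailored to a single network.
- We give a reduction that works inside an arbitrary network. It controls the network's label through an input direction that small circuits cannot isolate.
- We show that generic decision boundaries have vertices at which zero ablation can express any hitting set problem.
- We prove that perturbed and trained networks meet the conditions of these reductions.

### 1.2 Overview of results

- Large spread makes sufficient circuits inapproximable in size and faithfulness at once, and large *cut spread* does the same for patching (Theorems 1 and 2). When spread is proportional to the number $N$ of neurons, the size gap is $N^{1-\varepsilon}$, which is essentially the largest possible.
- In generic networks, exact queries are already hard on behaviors with two inputs (Theorem 3). Hardness also holds under zero ablation (Theorem 4).
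- Generic classifiers have nearly maximal spread (Theorem 5). When all layers have comparable width and depth is bounded, a constant number of random bits per weight gives half the maximum (Theorem 6). Trained networks are generic (Theorem 7).

### 1.3 Related work

The closest work is Adolfi et al. (2025). Hardness results for input explanations (Barceló et al., 2020; Bassan et al., 2025) and for neuron minimization (Lee, 2026) also construct their networks. Hadad et al. (2026) obtain circuits with provable guarantees by calling network verifiers.

Hardness despite preprocessing is known for specially built codes and lattices (Bruck & Naor, 1990; Micciancio, 2001). Our statements are closer in form to that of Grohe (2007), where every class with a large structural parameter is hard.

Encoding exact covers as sparse linear solutions is classical (Natarajan, 1995; Arora et al., 1997; Foster et al., 2015). Combining equations and splitting each into two nearby examples comes from the hardness of learning halfspaces (Guruswami & Raghavendra, 2009; Feldman et al., 2009). Lemma 2 adapts both ideas. The new difficulty is that a network we do not control determines the features, their coefficients and the labels. Lemma 5(a) belongs to the transversality theory of Grigsby and Lindsey (2022) and Masden (2022). Theorem 7(b) uses a result of Crăciun and Ghoshdastidar (2025).

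## 2 Benevolent structure in neural networks

A structural property defines a family of networks. We give the property every chance to help.

A *tailored solver* for a family assigns to each member $M$ and each query length a Boolean circuit that answers queries about $M$. Its size must be bounded by a fixed polynomial in the query length and the description length of $M$. This covers any polynomial-time algorithm preceded by unlimited preprocessing with polynomial-size output. The preprocessing may use the training data and every checkpoint.

Any property that makes a query feasible yields a tailored solver, so ruling out tailored solvers rules out the property as a remedy.

## 3 Queries on a fixed network as computational problems

A network $M$ has $d$ real inputs, $L$ hidden ReLU layers of widths $n_1,\dots,n_L$, weight matrices $W_1,\dots,W_{L+1}$, biases, and one output logit $F$. Its label is $1$ if $F>0$ and $0$ otherwise. *Neuron* means hidden neuron. We put $N=\sum_\ell n_\ell$ and $r=\min(d,n_1)$. In complexity statements all numbers are rational.

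A *behavior* is a finite multiset $X$ of inputs. A *circuit* is a set $C$ of neurons, run with all other neurons frozen. They are frozen at their activations on an input $y$ (*reference ablation*), at their averages over $X$ (*mean ablation*), or at zero (*zero ablation*). The circuit is *$\alpha$-faithful* if it gives the label of $M$ on at least an $\alpha$ fraction of $X$. It is *sufficient* if it is $1$-faithful.

### 3.1 Complexity analyses

**Anchors.** An *anchor* is an input $y$ with $F(y)=0$, no zero preactivation, and $g:=\nabla F(y)\ne0$. Write $A$ for the neurons active at $y$, $A_\ell$ for those in layer $\ell$, and $g_v$ for the input gradient of neuron $v\in A$.

The condition $F(y)=0$ serves only to express results through labels. If faithfulness is measured on the logit difference $F(x)-F(y)$, it can be dropped by shifting the output bias.

**Spread.** The *spread* at $y$ is the least number of first-layer neurons from which the logit can be read linearly near $y$:

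$$\rho(y)=\min\{|S|: S\subseteq A_1,\ g\in\operatorname{span}(g_v:v\in S)\}.$$

The *cut spread* $\rho^*(y)$ allows any $S\subseteq A$, so $\rho^*\le\rho\le r$. The robust versions $\rho_\gamma$ and $\rho^*_\gamma$ require only that $g$ be at Euclidean distance less than $\gamma$ from the span. The spread of $M$ is its largest spread at an anchor, and likewise for cut spread.

**Wide families.** A family of bounded depth is *wide* if, for every $i$, some member has spread at least $i$ and description length at most a fixed polynomial in $i$. *Cut-wide* is defined with cut spread.

**Generic networks.** A network is *generic* if its parameters avoid the zeros of finitely many explicit nonzero polynomials (Appendix A.3). Generic networks form an open set whose complement has measure zero.

## 4 Results & Discussion: the complexity of queries on a fixed network

Table 1 collects the gaps that no tailored solver can decide unless NP ⊆ P/poly. Here $\varepsilon>0$ is an arbitrarily small constant. Formal statements and proofs are in the Appendix.

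**Table 1.** Hard gaps on fixed networks.

| Query | Family | Yes case | No case |
|---|---|---|---|
| Sufficient Circuit | every wide family | $\rho^\varepsilon$ neurons are $(1-\varepsilon)$-faithful | no $(1-\varepsilon)\rho$ neurons are $(\frac12+\varepsilon)$-faithful |
| Circuit Patching | every cut-wide family | $(\rho^*)^\varepsilon$ neurons steer $1-\varepsilon$ of $X$ | no $(1-\varepsilon)\rho^*$ neurons steer $\frac12+\varepsilon$ of $X$ |
| Sufficient Circuit, two inputs | wide, generic | $\rho^\varepsilon$ neurons are sufficient | no $(1-\varepsilon)\rho$ neurons are sufficient |
| Circuit Patching, two inputs | cut-wide, generic | $(\rho^*)^\varepsilon$ neurons steer both | no $(1-\varepsilon)\rho^*$ neurons steer both |

### 4.1 Sufficient Circuit

**Problem 1.** Sufficient Circuit on $M$
*Input:* An ablation scheme, a behavior $X$, an integer $k$, and a threshold $\alpha$.
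*Output:* An $\alpha$-faithful circuit with at most $k$ neurons, or ⊥ if there is none.

The first row of Table 1 holds for reference and mean ablation. Beyond spread, it assumes nothing about the weights. They may be sparse, small or quantized. Splitting neurons into redundant copies leaves spread unchanged, so that kind of redundancy does not help.

In the Yes case the circuit also reproduces the logit to relative error $\varepsilon$. In the No case even arbitrary linear readouts of that many first-layer neurons fail. For such readouts the threshold is sharp, since $\rho$ neurons determine the logit exactly near $y$.

### 4.2 Circuit Patching

Patching a set $C$ freezes its neurons at their activations on $y$ and recomputes the others. It *steers* $x$ if the resulting label is that of $y$.

**Problem 2.** Circuit Patching on $M$
*Input:* An input $y$, a behavior $X$, an integer $k$, and a threshold $\alpha$.
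*Output:* At most $k$ neurons that steer an $\alpha$ fraction of $X$, or ⊥ if there are none.

One can always steer the inputs near $y$ by patching all active neurons of one layer. In generic networks $\rho^*=\min(d,|A_1|,\dots,|A_L|)$. When $d$ is not the smallest term, no efficient method is therefore guaranteed to improve on this trivial patch by even one percent, although a polynomially smaller patch exists.

### 4.3 Zero ablation

**Problem 3.** Selective Ablation on $M$
*Input:* Behaviors $X,X'$ and an integer $k$.
*Output:* At most $k$ neurons whose zero ablation changes every label on $X$ and none on $X'$, or ⊥ if there are none.

Every generic network that uses both labels can express every hitting set instance on $\lfloor (r-1)/(2L)\rfloor$ elements, through Problem 3 or through Problem 1 with zero ablation. Minimal sufficient circuits correspond bijectively to minimal hitting sets. Thus NP-hardness of both problems, and #P-hardness of counting minimal circuits (Valiant, 1979), transfer to fixed networks.

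### 4.4 Trained networks

A generic network that uses both labels has spread at least $r-1$. Gradient descent from a random initialization produces generic parameters almost surely, for any data, any analytic loss and almost every step size.

Finite precision does not remove the phenomenon. Whatever produced the weights, $O(N/r)$ independent random bits in each weight of the first two layers give spread above $r/2$ with high probability, provided an anchor exists.

## 5 Implications, limitations, and future directions

The intractability found by Adolfi et al. does not depend on contrived weights. A family with a tailored solver cannot be wide, and small spread confines a non-constant classifier to a null set of weights. Several questions remain.

**(i) Study the structure of behaviors.** Our behaviors are adversarial and concentrated near one input. We do not show that any natural task is hard. Identifying properties of tasks that exclude these constructions is now the main route to positive results.

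**(ii) Measure robust spread.** Some freedom in the inputs is necessary. If one path computes $x_1-\frac12$ and all other parameters are tiny, that path is sufficient for every Boolean behavior. Theorems 1 and 2 need only logarithmically many bits of input precision when the network is well conditioned (Remark 1). Training could nevertheless keep $\rho$ large while making $\rho_\gamma$ small at practical values of $\gamma$.

**(iii) Look for a converse.** We show that large spread obstructs tractability. We do not show that small spread guarantees it.

**(iv) Extend to other architectures.** The patching argument uses only first-order structure, which suggests a version for transformers with continuous embeddings. Discrete prompts need a further idea.

## References

- Adolfi, Vilas, Wareham. The computational complexity of circuit discovery for inner interpretability. ICLR, 2025.
- Arora, Babai, Stern, Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
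- Barceló, Monet, Pérez, Subercaseaux. Model interpretability through the lens of computational complexity. NeurIPS, 2020.
- Bassan, Eliav, Gur. Explain yourself, briefly! arXiv:2502.03391, 2025.
- Bellare, Goldwasser, Lund, Russell. Efficient probabilistically checkable proofs and applications to approximation. STOC, 1993.
- Bruck, Naor. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Inf. Theory*, 1990.
- Conmy et al. Towards automated circuit discovery for mechanistic interpretability. NeurIPS, 2023.
- Crăciun, Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.
- Feldman, Gopalan, Khot, Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- Foster, Karloff, Thaler. Variable selection is hard. COLT, 2015.
- Grigsby, Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.*, 2022.
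- Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM*, 2007.
- Guruswami, Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- Hadad, Katz, Bassan. Formal mechanistic interpretability: automated circuit discovery with provable guarantees. ICLR, 2026.
- Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
- Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
- Micciancio. The hardness of the closest vector problem with preprocessing. *IEEE Trans. Inf. Theory*, 2001.
- Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.
- Odlyzko. On subspaces spanned by random selections of ±1 vectors. *JCTA*, 1988.
- Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.
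- Wang et al. Interpretability in the wild: a circuit for indirect object identification in GPT-2 small. ICLR, 2023.

# Appendix: Definitions, Theorems and Proofs

## A Preliminaries

### A.1 Computational problems of known complexity

An *exact cover* of a set $U$ is a subfamily of given sets $S_1,\dots,S_n\subseteq U$ that partitions $U$. Deciding whether one exists (Exact Cover) is NP-complete, as is Hitting Set.

**Gap Cover$_\kappa$**
*Input:* Sets $S_1,\dots,S_n\subseteq U$ and an integer $k\ge1$.
*Yes:* There is an exact cover with at most $k$ sets.
*No:* Every cover of $U$ uses more than $\kappa k$ sets.

This problem is NP-hard for every constant $\kappa$ (Bellare et al., 1993; Arora et al., 1997, Proposition 6).

### A.2 Model architecture

Write $z_v$ for the preactivation of neuron $v$. For a neuron set $B$, consider the linear network in which neurons of $B$ output their preactivation and all others output zero. Its preactivations $z_v^B$ and logit $F^B$ are affine in $x$.

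Let $c_v^B$ be the sum, over paths from $v$ to the output with all intermediate neurons in $B$, of the product of the weights. As a polynomial in the weights, $c_v^B$ is nonzero exactly when $B$ meets every hidden layer after $v$.

**Lemma 1.** *Given an anchor $y$, one can compute in polynomial time a radius $\mu>0$ such that the following holds for $\|x-y\|_\infty\le\mu$. Under reference $y$, the circuit $C$ has logit $u(C)\cdot(x-y)$, and patching $C$ gives logit $(g-q(C))\cdot(x-y)$, where*

$$u(C)=\sum_{j\in C\cap A_1}c_j^{C\cap A}g_j,\qquad q(C)=\sum_{v\in C\cap A}c_v^{A\setminus C}g_v .$$

*Proof.* Let $\Gamma=\prod_\ell\max(1,\|W_\ell\|_{\infty\to\infty})$. Whichever neurons are frozen, preactivations differ from those at $y$ by at most $\Gamma\|x-y\|_\infty$. Take $\mu=\min_v|z_v(y)|/(2\Gamma)$. No sign then changes, so each logit is affine and vanishes at $y$.

Its gradient is a sum over paths through unfrozen active neurons. Grouping the paths inside $C\cap A$ by their first neuron gives $u(C)$. Grouping the paths in $A$ that meet $C$ by their last neuron in $C$ gives $q(C)$. ∎

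Activations are affine in this ball. So if $X$ lies in the ball and has mean $y$, mean ablation equals reference ablation.

### A.3 Generic networks

Consider these polynomials in the parameters:

- the minors of order one and two of the matrix $(c_v^B)_{v,B}$;
- for any neuron sets $B,B'$, all minors of the $(N+2)\times(d+1)$ matrix of coefficients of the affine functions $z_v^B$, $F^B$ and $F^{B'}$.

A network is *generic* if each of these that is not identically zero is nonzero at its parameters. Their degrees sum to $2^{O(N+d)}$.

## B Hiding the label from small circuits

Fix a rational $\varepsilon\in(0,\frac14)$ and let $\kappa=\lceil(2/\varepsilon)\ln(4/\varepsilon)\rceil$. We are given an instance of Gap Cover$_\kappa$, a number $\gamma>0$, and linearly independent vectors $f_0,\dots,f_n,g\in\mathbb Q^d$.

Let $e_0,\dots,e_n,e_*$ be the dual basis inside their span. Let $\Pi$ project orthogonally onto the complement of that span. Every $u\in\mathbb R^d$ decomposes as

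$$u=\sum_{j=0}^n w_jf_j+\lambda g+\Pi u,\qquad w_j=u\cdot e_j,\quad\lambda=u\cdot e_*. \tag{1}$$

Define a signal direction and one constraint vector for each $i\in U$:

$$a=e_0+e_*,\qquad b_i=\sum_{j:\,i\in S_j}e_j-e_0 .$$

Put $Q=\lceil34d/\varepsilon\rceil$ and $\tau=\varepsilon\big/\big(4(Q+1)(\|g\|_1+\sum_j\|f_j\|_1)\big)$. Draw a noise vector

$$\nu=\sum_{i\in U}\alpha_ib_i+\sum_{j\in R}\alpha'_je_j+\gamma^{-1}\Pi\zeta+\tau\omega .$$

Here $R$ contains each $j\in\{1,\dots,n\}$ with probability $\varepsilon/(2k)$. The $\alpha_i$, the $\alpha'_j$ and the coordinates of $\zeta,\omega\in\mathbb Z^d$ are uniform on $\{-Q,\dots,Q\}$. All choices are independent.

For signs $s,s'$ and any $\xi$ with $\|\xi\|_\infty\le\tau$, duality and the choice of $\tau$ give

$$|g\cdot(sa+s'\nu+\xi)-s|\le\varepsilon/4. \tag{2}$$

If $J$ is an exact cover, then $f_J:=f_0+\sum_{j\in J}f_j$ is orthogonal to every $b_i$. Hence, when $R\cap J=\emptyset$,

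$$|f_J\cdot(sa+s'\nu+\xi)-s|\le\varepsilon/4. \tag{3}$$

Call $u$ *blind* if $\|\Pi u\|_2\ge\gamma|\lambda|$. Say that $\nu$ *masks* $u$ if $|u\cdot\nu|>|u\cdot a|+\tau\|u\|_1$.

**Lemma 2.** *For a suitable $m=O_\varepsilon(d)$, independent draws $\nu_1,\dots,\nu_m$ satisfy the following with probability at least $9/10$.*

*(a) In the Yes case, for a fixed exact cover $J$ with $|J|\le k$, at least $(1-\varepsilon)m$ draws have $R\cap J=\emptyset$.*

*(b) In the No case, every nonzero blind vector is masked by at least $(1-\varepsilon)m$ draws.*

*Proof.* For (a), $R$ meets $J$ with probability at most $\varepsilon/2$. Apply Hoeffding's inequality.

For (b), fix a nonzero blind $u$ and put $t=\max(|u\cdot a|,\tau\|u\|_1)>0$. We claim that, with probability at least $1-\varepsilon/4$ over $R$, some uniform variable has a coefficient of magnitude at least $t/(4d)$ in $u\cdot\nu$.

If $t=\tau\|u\|_1$, a coordinate of $\omega$ does. Otherwise $t=|w_0+\lambda|$, and there are three cases.

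1. If $|\lambda|\ge t/2$, blindness gives $\|\Pi u\|_2/\gamma\ge t/2$. A coordinate of $\zeta$ does.
2. If $|u\cdot b_i|\ge t/4$ for some $i$, then $\alpha_i$ does.
3. Otherwise $|w_0|\ge t/2$, and $\big|\sum_{j:i\in S_j}w_j\big|\ge t/4$ for every $i$. The sets $S_j$ with $|w_j|\ge t/(4n)$ therefore cover $U$, so there are more than $\kappa k$ of them. The set $R$ misses them all with probability at most $e^{-\varepsilon\kappa/2}\le\varepsilon/4$. Since $n\le d$, the claim follows.

Condition on everything except that variable. At most $16d+1$ of its $2Q+1$ values give $|u\cdot\nu|\le2t$, a fraction of at most $\varepsilon/4$. So $\nu$ fails to mask $u$ with probability at most $\varepsilon/2$.

Each failure event is a slab in $\mathbb R^d$, and slabs have VC dimension $O(d)$. By uniform convergence, all empirical frequencies are within $\varepsilon/2$ of their probabilities, with probability at least $9/10$. ∎

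## C Sufficient Circuit and Circuit Patching in every network

We first find neurons that can play the role of the vectors $f_j$.

**Lemma 3.** *If $n+1<\rho(y)$, there are sets $T\subseteq A_1$ and $D\subseteq A\setminus A_1$ with $|T|=n+1$ and $|D|\le(L-1)(n+1)$ such that:*

- *$g$ and the $g_j$, $j\in T$, are linearly independent;*
- *$c_j^A\neq0$ and $c_j^D\ne0$ for all $j\in T$.*

*Proof.* We have $g=\sum_{j\in A_1}c_j^Ag_j$. A maximal independent subfamily of $\{g_j:c_j^A\ne0\}$ has $g$ in its span, so it has at least $\rho(y)$ members. Let $T$ index $n+1$ of them. As $|T|<\rho(y)$, their span omits $g$.

The product $\prod_{j\in T}c_j^D$ is a polynomial of degree at most $(L-1)|T|$ in the indicator bits of $D\subseteq A\setminus A_1$. It is nonzero when all bits are one, so its multilinear form is nonzero. Let $D$ be the support of an inclusion-minimal monomial with nonzero coefficient. The value at $D$ is that coefficient. ∎

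We identify $T$ with $\{0,\dots,n\}$. The sets $T$ and $D$ depend only on $M$, $y$ and $n$. If all weights are nonzero, $D$ can be any one active neuron from each later layer.

**Theorem 1.** *Let $M$ be any network, $y$ an anchor, and $n+1<\rho_\gamma(y)$. Given $M,y,\gamma,T,D$, a randomized polynomial-time algorithm maps instances of Gap Cover$_\kappa$ with $n$ sets to behaviors $X$. With probability at least $9/10$, under both reference $y$ and mean ablation:*

- *In the Yes case, a circuit with at most $L(n+1)$ neurons gives the correct label, and the logit to relative error $\varepsilon$, on at least a $1-\varepsilon$ fraction of $X$.*
- *In the No case, no circuit with fewer than $\rho_\gamma(y)-n-1$ first-layer neurons is $(\frac12+\varepsilon)$-faithful.*

*Proof.* Apply Appendix B with $f_j=c_j^Dg_j$. Let $\delta=\mu/(\|a\|_\infty+\max_l\|\nu_l\|_\infty+\tau)$ and

$$X=\{\,y+\delta(sa+s'\nu_l):\ s,s'\in\{\pm1\},\ 1\le l\le m\,\}.$$

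This behavior has mean $y$ and lies in the ball of Lemma 1. By (2), the label of $M$ is $1$ exactly when $s=1$.

*Yes case.* Take $C=\{0\}\cup J\cup D$. Then $u(C)=f_J$. The claim follows from (2), (3) and Lemma 2(a).

*No case.* Let $u=u(C)$ and $S=(C\cap A_1)\cup T$, so $|S|<\rho_\gamma(y)$. By (1), $\lambda g+\Pi u$ lies in $\operatorname{span}(g_j:j\in S)$. The distance from $g$ to this span is at least $\gamma$, so $\|\Pi u\|_2\ge\gamma|\lambda|$. Thus $u$ is blind.

If $u=0$, the circuit is constant on $X$ and is right on half of it. Otherwise, whenever $\nu_l$ masks $u$, the sign of the circuit's logit is that of $s'u\cdot\nu_l$. This does not depend on $s$, so the circuit is right on half of the four associated inputs. By Lemma 2(b), its faithfulness is at most $(1-\varepsilon)/2+\varepsilon<\frac12+\varepsilon$. ∎

The No case used only that $u$ lies in the span of few $g_j$, so it covers all linear readouts of those neurons' deviations from their values at $y$.

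**Theorem 2.** *Let $M$ be any network, $y$ an anchor, and $n+1<\rho^*_\gamma(y)$. Given $M,y,\gamma,T$, a randomized polynomial-time algorithm maps instances of Gap Cover$_\kappa$ with $n$ sets to behaviors $X$ whose labels all differ from that of $y$. With probability at least $9/10$:*

- *In the Yes case, some set of at most $n+1$ neurons steers at least a $1-\varepsilon$ fraction of $X$.*
- *In the No case, no set of fewer than $\rho^*_\gamma(y)-n-1$ neurons steers a $\frac12+\varepsilon$ fraction.*

*Proof.* Use $f_j=\frac12c_j^Ag_j$ and $X=\{y+\delta(a\pm\nu_l):l\le m\}$, with $\delta$ defined as before. By (2) every input has label $1$, while $y$ has label $0$.

*Yes case.* For $C=\{0\}\cup J$ we have $q(C)=2f_J$. When (3) applies, the patched logit is at most $\delta(-1+3\varepsilon/4)<0$.

*No case.* The vector $q=q(C)$ is blind, by the previous argument with $S=(C\cap A)\cup T$. If $q=0$, nothing is steered. If $\nu_l$ masks $q$, then $q\cdot(a+s'\nu_l)<0$ for one sign $s'$, and that input keeps a positive logit. Lemma 2(b) bounds the steered fraction by $\frac12+\frac\varepsilon2$. ∎

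**Corollary 1.** *If some wide family has a tailored solver for the first gap in Table 1, or some cut-wide family has one for the second, then* NP ⊆ P/poly.

*Proof.* For instances with $n$ sets, choose a member of description length $\operatorname{poly}(n)$ whose spread, or cut spread, is at least $\max\{(L(n+1))^{1/\varepsilon},(n+2)/\varepsilon\}$.

Both parameters depend only on the activation pattern. The anchors with a given pattern are defined by one linear equation and strict linear inequalities, so one of them has polynomial bit length. Squared distances from $g$ to the relevant spans are ratios of Gram determinants, so each is zero or at least $2^{-\operatorname{poly}(n)}$. Hence $\rho_\gamma=\rho$ and $\rho_\gamma^*=\rho^*$ for some $\gamma$ of polynomial bit length.

Take $M,y,\gamma,T,D$ and the solver as advice. Theorem 1 or 2 puts Gap Cover$_\kappa$ in the promise version of BPP/poly, and BPP/poly = P/poly. ∎

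*Remark 1 (precision).* Inequalities (2) and (3) and the definition of masking allow an error $\xi$. Under reference $y$, both theorems therefore survive moving each input by up to $\delta\tau$ in each coordinate. The number $1/(\delta\tau)$ is polynomial in $d$, $|U|$, $1/\gamma$, $1/\mu$ and the norms of $f_j,g,e_j,e_*$. When these are polynomially bounded, logarithmically many bits of precision suffice.

## D Exact queries in generic networks

**Lemma 4.** *At an anchor of a generic network,*

$$\rho=\min(d,|A_1|),\qquad\rho^*=\min(d,|A_1|,\dots,|A_L|).$$

*Any $\rho$ of the vectors $g,(g_v)_{v\in A_1}$ are linearly independent. So are any $\rho^*$ of the vectors $g,(g_v)_{v\in A}$.*

*Proof.* The vector $g$ lies in the span of the gradients of each $A_\ell$, and hence of at most $d$ of them. This gives the upper bounds. It remains to prove independence for sets of the displayed sizes.

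Consider the layered graph on the inputs, $A$ and the output. Suppose a set $S$ of units is reached by $|S|$ vertex-disjoint paths from the inputs. Setting the weights on these paths to one, and all others to zero, makes the gradients of $S$ distinct coordinate vectors. Some maximal minor is thus a nonzero polynomial, and genericity gives independence.

For the first claim, give each first-layer member of $S$ its own input. If $S$ contains the output, route it through a further input and a further neuron of $A_1$.

For the second, suppose the paths do not exist. By Menger's theorem, a set of fewer than $|S|$ vertices meets all paths from the inputs to $S$. But that set misses a member of $S$, an input, and a neuron in every $A_\ell$. Consecutive layers are fully connected, so some path avoids it. ∎

**Theorem 3.** *Let $M$ be generic and $y$ an anchor. Given an Exact Cover instance with $n$ sets, one can construct in deterministic polynomial time:*

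*(a) if $n+3\le\rho(y)$, a behavior with two inputs that has a sufficient circuit of at most $n+L+1$ neurons under reference $y$ when an exact cover exists, and none of at most $\rho(y)-n-3$ neurons otherwise;*

*(b) if $n+2\le\rho^*(y)$, two inputs that are both steered by at most $n+1$ neurons when an exact cover exists, and by no set of at most $\rho^*(y)-n-2$ neurons otherwise.*

*Proof.* We first compress constraints into one vector. Take rational vectors $a,o_1,\dots,o_p$. From denominators and norms we can compute an integer $H\geq1$ such that, for every $u$ of the form $u(C)$ or $q(C)$, the numbers $u\cdot a$ and $u\cdot o_i$ are multiples of $1/H$ of magnitude at most $H$. Put $\nu=\sum_{i=1}^p(3H^2)^io_i$. The last nonzero term of $u\cdot\nu$ dominates, so

$$|u\cdot\nu|>|u\cdot a|\quad\text{unless } u\cdot o_i=0\text{ for all }i. \tag{4}$$

Below, $\delta>0$ is small enough for Lemma 1.

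(a) Choose $T=\{0,0',1,\dots,n\}\subseteq A_1$, and let $D$ contain one active neuron from each later layer. Put $f_j=c_j^Dg_j$. By genericity and Lemma 4, these vectors and $g$ are independent. Define the dual basis, $\Pi$, $a$ and $b_i$ as in Appendix B.

Let the $o_i$ be the vectors $b_i$, the columns of $\Pi$, and $e_0-e_{0'}$. Take $X=\{y+\delta(\nu\pm a)\}$. The logits of $M$ are $\pm\delta$. By (4), $C$ is sufficient exactly when $u(C)$ is orthogonal to every $o_i$ and $u(C)\cdot a>0$.

⇒: If $J$ is an exact cover, $\{0,0'\}\cup J\cup D$ is sufficient.

⇐: Let $C$ be sufficient with $|C|\le\rho-n-3$, and put $B=C\cap A$. We have $\Pi u(C)=0$. Lemma 4 lets us compare coefficients in (1), which gives $\lambda=0$ and

$$w_j=\mathbf 1[j\in C]\;c_j^B/c_j^D .$$

Moreover $w_0=w_{0'}>0$. We claim that $c_j^B/c_j^D$ does not depend on $j$. For $L=1$ the ratio is one.

For $L\ge2$, we have $c_0^B\ne0$, so $B$ meets every layer. Also $c_0^Bc_{0'}^D-c_{0'}^Bc_0^D=0$. If $B$ contained a second-layer neuron $v\notin D$, the weight from $0$ to $v$ would appear in this minor with coefficient $c_v^Bc_{0'}^D$. That is a nonzero polynomial, contradicting genericity. So $B$ and $D$ have the same single second-layer neuron $v$, and every ratio equals $c_v^B/c_v^D$.

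Thus $w_j=w_0\mathbf 1[j\in C]$. The equations $u(C)\cdot b_i=0$ now say that $C\cap\{1,\dots,n\}$ is an exact cover.

(b) Choose $T=\{0,\dots,n\}\subseteq A_1$ and $f_j=\frac12c_j^Ag_j$. Let the $o_i$ be the $b_i$ and the columns of $\Pi$. Take $X=\{y+\delta(a\pm\nu)\}$. The patched logits are $\delta(1-q\cdot a\mp q\cdot\nu)$, where $q=q(C)$. By (4), both inputs are steered exactly when $q$ is orthogonal to every $o_i$ and $q\cdot a\ge1$.

⇒: If $J$ is an exact cover, $\{0\}\cup J$ steers both.

⇐: Suppose $C$ steers both and $|C|\le\rho^*-n-2$. Then $A\setminus C$ meets every layer, so all $c_v^{A\setminus C}$ are nonzero. Since $\Pi q=0$, Lemma 4 gives $C\cap A\subseteq T$, $\lambda=0$ and $w_j=2\cdot\mathbf 1[j\in C]$. The conditions force $0\in C$ and make $C\cap\{1,\dots,n\}$ an exact cover. ∎

The last two rows of Table 1 follow as in Corollary 1. Adding the two inputs $y-\delta(\nu\pm a)$ extends part (a) to mean ablation.

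## E Zero ablation

Zero ablation is usually a large perturbation. We look for a point on the decision boundary where it is a small one for many neurons.

**Lemma 5.** *Let $M$ be generic and use both labels. Fix the last $d-r$ inputs at zero. There is a point $x^*\in\mathbb R^r$ with $F(x^*)=0$, of polynomial bit length if $M$ is rational, for which the sets $A=\{v:z_v(x^*)>0\}$ and $K=\{v:z_v(x^*)=0\}$ satisfy:*

*(a) $|K|=r-1$, and the functions $F^A$ and $(z_v^A)_{v\in K}$ are affine coordinates centered at $x^*$;*

*(b) under zero ablation, every circuit $C\not\supseteq A$ has a nonzero logit at $x^*$.*

*Proof.* The first $r$ columns of $W_1$ have rank $r$, so fixing the other inputs loses no first-layer preactivation vector. Both labels still occur, and $F$ has a zero. Let $B$ be the active set there. The polyhedron

$$\{x:\ F^B=0,\ \ z_v^B\ge0\ (v\in B),\ \ z_v^B\le0\ (v\notin B)\}$$

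is nonempty, and on it $z_v=z_v^B$ and $F=F^B$. Its first-layer constraints have rank $r$, so it has a vertex $x^*$.

(a) At a vertex, the linear parts of $F^B$ and $(z_v^B)_{v\in K}$ have rank $r$. We have $A\subseteq B\subseteq A\cup K$. Splitting paths at their last neuron in $B\setminus A$ shows that $z_v^B-z_v^A$ is a linear combination of functions $z_u^B$ with $u\in K$ in earlier layers. The same holds for $F^B-F^A$.

This change is unitriangular. So $F^A$ and $(z^A_v)_{v\in K}$ also vanish at $x^*$, and their linear parts have rank $r$.

Suppose there are more than $r$ of these functions. Choose $r+1$ of them, including $r$ with independent linear parts. Their coefficient determinant vanishes, since they have a common zero. It is not identically zero: with the weights fixed, choosing the biases of these units in layer order gives them arbitrary constant terms. This contradicts genericity and proves (a). In particular $F^A$ is not constant, so $A$ meets every layer.

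(b) Let $A'\subseteq C$ be the active set when $C$ is run on $x^*$, and suppose $F^{A'}(x^*)=0$. The determinant of $F^{A'}$, $F^A$ and $(z_v^A)_{v\in K}$ then vanishes, so by genericity it is identically zero. Linear parts do not depend on biases. With the weights fixed, there are therefore constants $\alpha,\alpha_v$ such that

$$F^{A'}=\alpha F^A+\sum_{v\in K}\alpha_vz_v^A$$

for all inputs and all biases. Let $\partial_w$ denote the derivative of this function with respect to the bias of unit $w$.

Choose $u\in A\setminus A'$ in the latest possible layer. The left side gives $\partial_u=0$. On the right side, $u\in A$ and $u\notin K$, so its bias acts only through the next layer. Hence $\partial_u=\sum_wW_{wu}\partial_w$, where $W_{wu}$ is the weight from $u$ to a unit $w$ of that layer.

Evaluating these $\partial_w$ on the left side gives $\partial_u=c_u^{A'}$. In every layer after $u$, the set $A'$ contains the nonempty part of $A$. So $c_u^{A'}\ne0$ by genericity, a contradiction. ∎

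**Theorem 4.** *Let $M$ be generic and use both labels. There are disjoint neuron sets $A,T$ with $|T|=\lfloor(r-1)/(2L)\rfloor$ and the following property. Given $M$, $x^*$ and any family $\mathcal E$ of nonempty subsets of $T$, one can construct in polynomial time:*

*(a) a behavior whose sufficient circuits under zero ablation are exactly the sets that contain $A$ and meet every $E\in\mathcal E$;*

*(b) behaviors $X,X'$ whose selective ablations are exactly the sets that avoid $A$ and meet every $E\in\mathcal E$.*

*Proof.* Take $x^*,A,K$ from Lemma 5. All $c_v^A$ are nonzero. By pigeonhole, choose $T\subseteq K$ within one layer so that these coefficients have a common sign $s$ on $T$. Put $\Lambda=1+2\Gamma\sum_{v\in T}1/|c_v^A|$, with $\Gamma$ as in Lemma 1.

For $E\subseteq T$ and $|t|\le N$, define an input $x(E,t)$ by its coordinates:

$$F^A=\delta t,\qquad z_v^A=\delta/|c_v^A|\ \ (v\in E),\qquad z_v^A=-\Lambda\delta\ \ (v\in K\setminus E).$$

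Run a circuit $C\supseteq A$ on this input. For small $\delta>0$ its active set is $A\cup(E\cap C)$, by induction on the layers:

- Neurons outside $K$ keep their signs from $x^*$.
- Neurons of $E$ have preactivation $z_v^A>0$.
- Activity in $E\cap C$ moves later preactivations by less than $\Lambda\delta/2$, so $K\setminus E$ stays inactive.

The logit is therefore

$$\delta\,(t+s|E\cap C|). \tag{5}$$

By (5), every $C\supseteq A$ gives the correct, opposite labels to the two inputs $x(\emptyset,\pm1)$. By Lemma 5(b), every other circuit gives them equal labels once $\delta$ is small. All preactivations and logits at $x^*$, over all circuits, have a common denominator of polynomial bit length. So a suitable $\delta$ is computable in polynomial time.

For (a), take these two inputs and $x(E,-s/2)$ for each $E\in\mathcal E$. The sign of (5) agrees with that of the full network exactly when $E\cap C\ne\emptyset$.

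For (b), let $X'$ consist of the two inputs, and let $X$ consist of the inputs $x(E,-s(|E|-\frac12))$. The logit becomes $s\delta(\frac12-|E\setminus C|)$. It changes sign exactly when the ablated set meets $E$. ∎

Taking $x^*$ as advice shows that a wide family of generic networks has no tailored solver for either query, unless NP ⊆ P/poly.

## F Perturbed and trained networks

**Lemma 6.** *Suppose $k\le n_1$, every $k$ rows of $W_1$ are independent, and $M$ has an anchor. Then it has an anchor with $|A_1|\ge k-1$.*

*Proof.* Given an anchor $y$ with $|A_1|\le k-2$, we find one with a further active first-layer neuron. Let $I$ be the set of inactive first-layer neurons. Let $O$ be the set of points where $F^A=0$ and each $z_v^A$ with $v\notin I$ has the same strict sign as at $y$. It is convex and relatively open in the hyperplane $F^A=0$.

The conditions defining $O$ depend only on $(z_j)_{j\in A_1}$. Each row indexed by $I$ is independent of the rows in $A_1$, so $O$ contains points where some $z_i$ with $i\in I$ is positive.

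Any two rows indexed by $I$ are independent together with $g$. So the sets $\{z_i=z_{i'}=0\}$ have codimension two in the hyperplane. We can thus join $y$ to such a point by a segment in $O$ that avoids all these sets.

At the first point of the segment where a preactivation vanishes, exactly one does, say $z_i$. Nearby, on the side $z_i>0$, we have $F=F^A+c_i^Az_i$. The gradient of this function is not a multiple of row $i$. So there is a nearby point with $z_i>0$ and $F=0$, and it is the required anchor. ∎

**Theorem 5.** *Every generic network that uses both labels has spread at least $r-1$.*

*Proof.* In the coordinates of Lemma 5, the point with $F^A=0$ and $z_v^A=-\delta$ for all $v\in K$ is an anchor for small $\delta$. Every $r$ rows of $W_1$ are independent. Apply Lemma 6 and then Lemma 4. ∎

**Theorem 6.** *Let the entries of $W_1,W_2$ be independent, with none taking any single value with probability above $2^{-\beta}$. Fix all other parameters arbitrarily, and let $1\le t\le r/2$ be an integer. With probability at least $1-3\cdot4^N2^{-\beta t}$, the network either has no anchor or has spread greater than $r-2t$.*

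*Proof.* A row of $W_1$ lies in a fixed affine subspace of codimension at least $t$ with probability at most $2^{-\beta t}$, because $t$ of its coordinates are then determined by the others (Odlyzko, 1988). So every $r-t+1$ rows are independent, except with probability $4^N2^{-\beta t}$. By Lemma 6, if an anchor exists then one has $|A_1|\ge r-t$.

Fix a neuron set $A$ with $|A_1|\ge r-t$, and $S\subseteq A_1$ with $|S|\le r-2t$. Each $c_j^A$ is the inner product of column $j$ of $W_2$ with a vector $\psi$ determined by $A$ and the later weights. For $L=1$, $\psi=1$. If $\psi=0$, then $\nabla F^A=0$ and $A$ is not the pattern of an anchor.

Otherwise the numbers $c_j^A$, $j\in A_1\setminus S$, are independent, and there are at least $t$ of them. They all vanish with probability at most $2^{-\beta t}$. If some $c_j^A\neq0$, condition on $W_2$ and the other rows of $W_1$. For $\nabla F^A$ to lie in the span of the rows in $S$, row $j$ must lie in a fixed affine subspace of codimension at least $t$. This has probability at most $2^{-\beta t}$.

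A union bound over at most $4^N$ pairs $(A,S)$ finishes the proof. ∎

For $r\ge4$, taking $t=\lfloor r/4\rfloor$ and $\beta\ge3N/t$ gives spread above $r/2$ with failure probability at most $3\cdot2^{-N}$.

**Theorem 7.** *Consider an architecture with $P$ parameters.*

*(a) Add independent noise to arbitrary parameters, with no value having probability above $2^{-\beta}$. For a suitable $\beta=O(N+d)$, the result is generic with probability at least $1-2^{-N}$.*

*(b) Run finitely many steps of gradient descent or minibatch SGD, on any data and with any analytic loss, from an initialization that has a density. For almost every step size, the result is almost surely generic, as is every sufficiently fine rounding of it.*

*(c) Suppose such a run has $t$ steps of size $\eta$, batches of at most $m$ examples, and initial density at most $D_0\ge2$. Let $\Theta\ge2$ be an integer. Suppose that on $[-\Theta,\Theta]^P$ each batch loss, with its activation patterns fixed in any way, has Hessian norm at most $1/(2\eta)$. Round the result to $\operatorname{poly}(t,m,P,\log D_0,\log\Theta)$ bits. The probability that the run stays in this box and the rounded network is not generic is at most $2^{-N}$.*

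*Proof.* The non-generic parameters are the zeros of one nonzero polynomial of degree $\Delta=2^{O(N+d)}$. Part (a) is the Schwartz–Zippel lemma.

For (b), Theorem 1 of Crăciun and Ghoshdastidar (2025) states that, for fixed data, an analytic loss and almost every step size, the preimage of a null set under a (stochastic) gradient step is null. Apply it to each step, and recall that the generic set is open.

For (c), each step agrees at every point with one of at most $2^{Nm}$ smooth maps. On the box, each is the identity plus a $\frac12$-contraction. It is therefore injective, with Jacobian determinant at least $2^{-P}$. On the event that the run stays in the box, the final density is at most $D_1=D_02^{t(P+Nm)}$.

Divide the box into $2^{\beta P}$ equal cubes and round to their centers. By the Schwartz–Zippel lemma, at most a $\Delta2^{-\beta}$ fraction of the centers are non-generic. Their cubes have total probability at most $D_1(2\Theta)^P\Delta2^{-\beta}$, which is below $2^{-N}$ for $\beta$ of the stated size. ∎
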